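\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{Limits of fault tolerance for scale-free linear protocols:\\
one intermittent link in a directed ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scale-free linear protocol synchronizes a multi-agent system (MAS) on
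every fixed network with a directed spanning tree. Stoorvogel, Saberi
and Liu showed that such a protocol also responds in a stable way to
permanent link faults.

We determine how far this tolerance extends to a fault that recurs.
Consider $N$ identical continuous-time linear agents on a directed ring
with unit weights, and a time-invariant scale-free linear protocol. One
link fails and recovers with an arbitrarily large but fixed dwell time,
so a spanning tree is always present. Over all such protocols, the best
worst-case tolerable fraction of downtime is $1$, $N^{-3/2}$ or
$N^{-2}$, the last two up to a factor $O(\log N)$. Geometric conditions
on the agent model decide which case occurs. In the last two cases, for
every protocol and all large $N$, a periodic fault with this little
downtime makes the outputs diverge exponentially.

Harmonic oscillators with one output have exponent $3/2$, and double
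integrators with position output have exponent $2$. We also show that
collaboration can raise the tolerable fraction from about $N^{-3/2}$ to
$1$.
\end{abstract}

\section{Introduction}

Many protocols for synchronization of multi-agent systems (MAS) lose
stability when the network grows \cite{tegling}. \textbf{Scale-free}
design avoids this by using only the agent model. It has been developed
for \textbf{collaborative} protocols, which exchange protocol variables
with neighbors \cite{book}, and for \textbf{non-collaborative}
protocols, which use relative outputs alone \cite{lss}.

Stoorvogel, Saberi and Liu \cite{ssl} observed that scale-free linear
protocols are automatically fault tolerant. After any set of links has
failed, each basic bicomponent synchronizes and the other agents
approach convex combinations of the resulting trajectories. This holds
for every design, collaborative or not. Their result concerns the
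network that is left after the last fault. Here we ask what remains of
it when a \textbf{single} link keeps failing and recovering.

The closest earlier results are sufficient conditions for
synchronization under switching. Single integrators tolerate very
general switching \cite{ren-beard}, and suitable protocols for them
tolerate links that are jammed most of the time \cite{senejohnny}.
Scardovi and Sepulchre \cite{scardovi} treat higher-order agents, using
relative full states or each agent's own absolute output. Undirected
switching is treated in \cite{su-huang,valcher}. For directed switching,
Wen and Ugrinovskii \cite{wen} and Qin et al.\ \cite{qin} give
conditions on gains and dwell times that depend on the graphs. See
\cite{chen} for recent work on unstable agents, and \cite{barkai} for
the effect of network perturbations on the synchronized trajectory.
Bounding the fraction of time spent in a bad mode is a standard way to
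guarantee stability \cite{zhai,depersis}. We are not aware of earlier
work that limits this fraction for all scale-free protocols or
determines its order in the network size.

We consider a directed ring of $N$ identical continuous-time agents with
one unreliable link. Without this link the ring is a directed path, so
the spanning tree is never lost. For time-invariant scale-free linear
protocols of any finite order, and for any fixed dwell time, we prove
the following.
\begin{itemize}
\item Suppose the output matrix is not injective on the span of the
  agent's imaginary-axis modes. Then \textbf{every} protocol is
  destabilized, for all large $N$, by a periodic fault that keeps the
  link down a fraction $O(N^{-3/2}\log N)$ of the time. If it is
  injective, a collaborative protocol tolerates every fault pattern.
\item The exponent $3/2$ is attained for a class of agents that we call
  \textbf{layered}, which includes the neutrally stable ones. For all
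  other agents, every protocol has exponent $2$.
\item Non-collaborative protocols obey the bound $O(N^{-3/2}\log N)$
  also when the agent has fewer inputs than imaginary-axis modes, even
  with full-state coupling.
\end{itemize}
The positive statements assume that the agent admits a scale-free
protocol at all.

The exponent $3/2$ has a simple interpretation. In one trip around the
ring a localized disturbance spreads over about $\sqrt N$ agents. We
show that well-timed outages of about this total length amplify it by a
constant factor. The intact ring needs time of order $N^2$ to take that
factor back.

\section{Communication network and graph}

The network has nodes $1,\ldots,N$ with $N\geq3$, and $a_{ij}(t)$ is the
weight of the edge from node $j$ to node $i$. We take
\[
a_{j,j-1}=1\quad(j=2,\ldots,N),\qquad a_{1N}(t)=\sigma(t)\in\{0,1\},
\]
and all other weights equal to zero. The link from $N$ to $1$ is
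\emph{up} if $\sigma=1$ and \emph{down} if $\sigma=0$. Throughout the
paper a dwell time $\tau>0$ is fixed.

\begin{definition}
A \textbf{fault pattern} is a piecewise constant function
$\sigma:[0,\infty)\to\{0,1\}$ whose maximal intervals of constancy have
length at least $\tau$. Its \textbf{unavailability} is
\[
\limsup_{t\to\infty}\frac1t\int_0^t(1-\sigma(s))\,ds .
\]
\end{definition}

The letters $K$ and $c$ denote positive constants that may change from
line to line. They may depend on the agent, the protocol and $\tau$, but
not on $N$. We write $\rho(\cdot)$ for the spectral radius and $\be_j$
for the unit vectors of $\R^N$.

\section{Scale-free protocols under a recurring link fault}

Consider the agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\R^n,
\end{equation}
with any number of inputs and outputs. As in \cite{ssl}, a protocol has
the form
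\begin{equation}\label{protocol}
\dot x_{i,c}=A_cx_{i,c}+B_c\zeta_i+E_c\hat\zeta_i,\qquad
u_i=F_cx_{i,c}+G_c^1\zeta_i+G_c^2\hat\zeta_i,
\end{equation}
where $\zeta_i=\sum_ja_{ij}(y_i-y_j)$ and
$\hat\zeta_i=\sum_ja_{ij}H_c(x_{i,c}-x_{j,c})$. It is non-collaborative
if $H_c=0$. With $\xi_i=(x_i,x_{i,c})$ we get
$\dot\xi_i=S\xi_i-M\sum_ja_{ij}(\xi_i-\xi_j)$, where
\begin{equation}\label{SM}
S=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\qquad
M=-\begin{pmatrix}BG_c^1&BG_c^2\\B_c&E_c\end{pmatrix}
\begin{pmatrix}C&0\\0&H_c\end{pmatrix}.
\end{equation}
We call the protocol \textbf{scale-free} if
\begin{equation}\label{SF}
S-\lambda M\ \text{ is Hurwitz for all }\lambda\in\C
\text{ with }\re\lambda>0 .
\end{equation}
This is the criterion used in \cite{ssl}. It expresses that agent and
protocol states synchronize on every fixed weighted graph with a
directed spanning tree. A scale-free collaborative protocol exists
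exactly when the agent is stabilizable and detectable and $A$ has all
its eigenvalues in the closed left half plane \cite[Theorem 5]{ssl}.

\begin{problem}
For a scale-free protocol, let $\eta_N$ be the infimum of the
unavailabilities of those fault patterns for which state
synchronization, that is $x_i(t)-x_j(t)\to0$ for all $i,j$, fails for
some initial condition. Put $\eta_N=1$ if there is no such pattern.
Given the agent, how large can $\eta_N$ be made as $N\to\infty$?
\end{problem}

Let $\cV\subseteq\R^n$ be the sum of the real generalized eigenspaces of
$A$ for its eigenvalues on the imaginary axis.

\begin{definition}\label{layered}
The agent is \textbf{layered} if there are $A$-invariant subspaces
$0=\cV_0\subset\cdots\subset\cV_m=\cV$ such that, for each $k$, the maps
induced by $A$ and $C$,
\[
A_k:\cV_k/\cV_{k-1}\to\cV_k/\cV_{k-1},\qquad
C_k:\cV_k/\cV_{k-1}\to C\cV_k/C\cV_{k-1},
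\]
form an observable pair with $A_k$ diagonalizable over $\C$.
\end{definition}

A neutrally stable detectable agent is layered, with at most one layer.
If $C$ is injective on $\cV$, any maximal chain shows that the agent is
layered.

\begin{theorem}\label{limits}
Consider the agents \eqref{agent} with any scale-free protocol
\eqref{protocol}. In each case below, for all sufficiently large $N$,
there are a periodic fault pattern and an initial condition such that
\[
\limsup_{t\to\infty}\frac1t\log\max_{i,j}\|y_i(t)-y_j(t)\|>0 .
\]
The unavailability of this pattern is at most
\begin{itemize}
\item[(a)] $KN^{-3/2}\log N$, if $C$ is not injective on $\cV$;
\item[(b)] $KN^{-3/2}\log N$, if the protocol is non-collaborative and
  the normal rank of $C(sI-A)^{-1}B$ is less than $\dim\cV$;
\item[(c)] $KN^{-2}$, if the agent is not layered.
\end{itemize}
\end{theorem}

\begin{theorem}\label{design}
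Let the agent \eqref{agent} be stabilizable and detectable, with all
eigenvalues of $A$ in the closed left half plane.
\begin{itemize}
\item[(a)] If $C$ is injective on $\cV$, some scale-free collaborative
  protocol achieves state synchronization for every $N$ and every fault
  pattern.
\item[(b)] If the agent is layered, some scale-free collaborative
  protocol has $\eta_N\geq cN^{-3/2}$.
\item[(c)] Every scale-free protocol has $\eta_N\geq c/(N^2\log N)$.
\end{itemize}
\end{theorem}

\begin{remark}
Together the theorems give the following classification of the agents
that admit a scale-free protocol.
\begin{center}\upshape
\begin{tabular}{l|c|c}
agent & some protocol has & every protocol has\\ \hline
$C$ injective on $\cV$ & $\eta_N=1$ & $\eta_N\leq1$\\
layered, $C$ not injective on $\cV$ & $\eta_N\geq cN^{-3/2}$
  & $\eta_N\leq KN^{-3/2}\log N$\\
not layered & $\eta_N\geq cN^{-2}/\log N$ & $\eta_N\leq KN^{-2}$
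\end{tabular}
\end{center}
\end{remark}

\section{Destabilizing faults for scale-free protocols}

This section proves Theorem \ref{limits}. Put $F=S-M$ and
$d_j=\xi_{j-1}-\xi_j$, with $\xi_0=\xi_N$. Then
\begin{equation}\label{ring}
\begin{aligned}
\dot d_1&=(S-\sigma M)d_1+Md_N,\\
\dot d_2&=Fd_2+\sigma Md_1,\\
\dot d_j&=Fd_j+Md_{j-1},\qquad j=3,\ldots,N,
\end{aligned}
\end{equation}
which we write as $\dot d=\bA_\sigma d$. Until Section \ref{assemble},
$(S,M)$ is any pair of complex $\nu\times\nu$ matrices satisfying
\eqref{SF}, and we do not impose $\sum_jd_j=0$. By continuity, $S$ has
its spectrum in the closed left half plane. The discrete Fourier
transform shows that $\bA_1$ is unitarily similar to the direct sum of
the matrices $F+zM$ with $z^N=1$. After reordering the nodes, $\bA_0$ is
block triangular with diagonal blocks $F$ and $S$.

\subsection{Preliminary results}

We use the standard consequence of the Schur form that
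$\|e^{Xt}\|\leq K(1+t)^\nu e^{\alpha t}$ for $t\geq0$. Here $\alpha$ is
the largest real part of an eigenvalue of $X$, and $K$ depends only on
$\nu$ and a bound for $\|X\|$.

\begin{lemma}\label{branches}
Every eigenvalue branch $s(\lambda)$ of $S-\lambda M$ with
$s(0)=\ii\omega$ on the imaginary axis satisfies
$s(\lambda)=\ii\omega-r\lambda+O(|\lambda|^2)$ for some $r>0$, called
its \textbf{speed}. For small real $x$ and $y$,
\begin{equation}\label{gauss}
\re s(1-e^{x+\ii y})\leq rx+Kx^2-cy^2 .
\end{equation}
Moreover, for $|z|=1$ and $t\geq0$,
\begin{equation}\label{circle}
\|e^{(F+zM)t}\|\leq K(1+t)^\nu e^{-c|1-z|^2t}.
\end{equation}
\end{lemma}

\begin{proof}
The branch has a Puiseux series in $\lambda^{1/p}$, each determination
of which is an eigenvalue \cite[Chapter II]{kato}. By \eqref{SF} it is
not constant. Its first nonconstant term $a\lambda^\alpha$ satisfies
$\re(ae^{\ii\alpha\varphi})\leq0$ for all real $\varphi$ with
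$\cos\varphi\geq0$. If $\alpha$ is not an integer, the values at
$\varphi+2\pi k$, $0\leq k<p$, sum to zero. They then vanish for all
such $\varphi$, which is impossible. For integer $\alpha$ the inequality
forces $\alpha=1$ and $a=-r<0$.

Suppose the next nonzero term is $a'\lambda^\beta$ with $1<\beta<2$. On
the imaginary axis the linear term has zero real part. The same
averaging gives $\re(a'e^{\pm\ii\beta\pi/2})=0$, so $e^{\ii\beta\pi}$ is
real, a contradiction. This proves the expansion, and also
$s'(\lambda)=-r+O(|\lambda|)$.

We have $\re s\leq0$ at $\lambda=-\ii\sin y$. Integrating $s'$ from this
point to $1-e^{\ii y}$ gives \eqref{gauss} for $x=0$. The derivative
with respect to $x$ is $r+O(|x|+|y|)$, which gives \eqref{gauss} in
general. Finally, \eqref{circle} follows from \eqref{gauss} near $z=1$,
and from \eqref{SF} and compactness elsewhere.
\end{proof}

A \emph{word} $w$ is a finite sequence of time intervals of length at
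least $\tau$, each marked up or down. Its length is denoted by $|w|$,
and its \emph{downtime} is the total length of its down intervals. Let
$X_w$ and $\bX_w$ be the transition matrices along $w$ of
$\dot e=(S-\sigma M)e$ and of \eqref{ring}, respectively.

A pair of complex matrices is \emph{irreducible} if it has no common
invariant subspace other than $0$ and the whole space. Burnside's
theorem states that such a pair, together with $I$, generates the full
matrix algebra \cite{rr}. Every pair has a block triangular form with
irreducible diagonal blocks. Working with these blocks is a standard
device for switched systems \cite{jungers}.

\begin{lemma}\label{burnside}
If $(P_0,P_1)$ is irreducible, the transition matrices of
$\dot e=P_\sigma e$ along words span the full matrix algebra. If also
$P_0\neq P_1$, so do the differences of transition matrices of words of
equal length.
\end{lemma}

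\begin{proof}
A linear functional that vanishes for all interval lengths at least
$\tau$ vanishes for all real lengths, by analyticity. Differentiating at
length zero shows that it vanishes on all monomials in $P_0,P_1$. Hence
it is zero. The differences therefore span a two-sided ideal. This ideal
is nonzero, and the matrix algebra is simple.
\end{proof}

The next lemma shows that only the downtime needed for amplification
matters, and not the total time.

\begin{lemma}\label{dilution}
Let $(S,M)$ be irreducible, let $S$ have an eigenvalue on the imaginary
axis, and let $N$ be large. Let $Y=\bX_u$ or $Y=\bX_u-\bX_v$, where the
words have downtime at most $D$ and $D\geq1$. If $\rho(Y)\geq4$, there
is a word $w$ with $\rho(\bX_w)>1$ and downtime at most $KDN^{-2}|w|$.
\end{lemma}

\begin{proof}
We have $\Delta:=\bA_0-\bA_1=\Omega\otimes M$ with
$\Omega=(\be_1-\be_2)\be_1^T$. Put $(\bA_0,\bA_1)$ in block triangular
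form with irreducible diagonal blocks. We first show that $\Delta$ is
nonzero on at most one of these blocks.

It takes $N-1$ edges to go from node $2$ to node $1$. So for a
noncommutative polynomial $f$ of degree less than $N-1$,
\begin{equation}\label{corner}
(\be_1^T\otimes I)\,f(\bA_0,\bA_1)\,((\be_1-\be_2)\otimes I)=f(S,F).
\end{equation}
For large $N$ the right-hand side ranges over all matrices. Since
$M\neq0$, the algebra generated by $\bA_0,\bA_1$ contains an element
$\Omega\otimes R$ where $R=MXM$ has rank one. By \eqref{corner}, the
ideal generated by this element contains $\Omega\otimes MX'RX''M$ for
all $X',X''$. The matrices $X'RX''$ span all matrices, including the
pseudoinverse of $M$, so the ideal contains $\Delta$. A block triangular
matrix of rank one has at most one nonzero diagonal block. Hence the
same holds for $\Delta$.

On a block where $\Delta=0$, every word acts as an exponential of
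$\bA_0$, so $Y$ has spectral radius at most $2$ there. An eigenvalue
$\mu$ of $Y$ with $|\mu|\geq4$ thus belongs to the block where
$\Delta\neq0$. By Lemma \ref{branches} with $\lambda=1-e^{2\pi\ii/N}$,
the matrix $\bA_1$ has an eigenvalue $s_0$ with
$-K_0N^{-2}\leq\re s_0<0$. For large $N$ this is not an eigenvalue of
$S$ or $F$, and hence not of $\bA_0$. It therefore belongs to the same
block.

On this block, choose matrices $Z_1,Z_2$ of rank one that map the two
eigenvectors to each other. Then
$\tr(Y^kZ_1e^{\bA_1t}Z_2)=\mu^ke^{s_0t}$. For $t=kN^2/(2K_0)$ this has
modulus at least $(4e^{-1/2})^k$. Expand $Y^k$ into at most $2^k$ signed
products, and expand $Z_1,Z_2$ by Lemma \ref{burnside}. Since
$4e^{-1/2}>2$, for large $k$ one of the resulting words $w$ has a trace
whose modulus exceeds the size of the block. So $\rho(\bX_w)>1$. This
word has length at least $t$, and its downtime is at most $kD$ plus a
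number independent of $k$.
\end{proof}

\subsection{Blocks with unbounded free motion}

\begin{lemma}\label{jordan}
Let $(S,M)$ be irreducible and let $e^{St}$ be unbounded on $t\geq0$.
Then there is a word $u$, independent of $N$, with $\rho(\bX_u)\geq4$
for all large $N$.
\end{lemma}

\begin{proof}
By Lemma \ref{burnside}, $\tr(X_we^{St})$ is unbounded in $t$ for some
word $w$. So some word $u$ has $\rho(X_u)\geq5$. By the invertibility of
a Vandermonde matrix, among any $\nu$ consecutive positive integers
there is a $k$ with $|\tr X_u^k|\geq c5^k$. Choose such a $k$ with
$k=\sqrt N+O(1)$.

Multiply the term $Md_N$ in \eqref{ring} by $z\in\C$. Let $f(z)$ be the
trace of the resulting transition matrix along $k$ copies of $u$. This
is an entire function with
\[
f(1)=\tr\bX_u^k,\qquad f(0)=\tr X_u^k+(N-1)\tr e^{Fk|u|}.
\]
A diagonal similarity replaces the factor $z$ by a factor $z^{1/N}$ on
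each of the $N$ couplings. Hence $|f(z)|\leq N\nu e^{Kk}$ for
$|z|\leq2^N$. The Schwarz lemma gives
$|f(1)-f(0)|\leq2N\nu e^{Kk}2^{-N}$, which tends to zero. Thus
$N\nu\,\rho(\bX_u)^k\geq c5^k-o(1)$, and the claim follows.
\end{proof}

\subsection{Blocks with two frequencies}

In this subsection $e^{St}$ is bounded on $t\geq0$. Let $\Pi_\omega$ be
the spectral projection of $S$ for the eigenvalue $\ii\omega$, and let
$\Pi=\sum_\omega\Pi_\omega$. The function $e^{St}\Pi$ is almost periodic
on $\R$.

We apply the reduction process of \cite[Chapter II]{kato}. Let
$P_\omega(\lambda)$ be the total projection for the eigenvalues of
$S-\lambda M$ near $\ii\omega$. Since $\ii\omega$ is semisimple,
\[
\lambda^{-1}(\ii\omega I-S+\lambda M)P_\omega(\lambda)
\]
is analytic at $\lambda=0$, with value $\Pi_\omega M\Pi_\omega$. So the
eigenvalues of $\Pi_\omega M\Pi_\omega$ on $\im\Pi_\omega$ are the
speeds at $\ii\omega$. Take the spectral projection of the displayed
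matrix for its eigenvalues near $r$, and sum over $\omega$. This gives a
projection $Q_r(z)$ that is analytic in $z=1-\lambda$ near $1$, commutes
with $F+zM$, and selects the branches of speed $r$. The projections
$Q_r=Q_r(1)$ commute with $S$, annihilate each other, and sum to $\Pi$.

We use the two scales
\[
b=\lceil\sqrt N(\log N)^{3/4}\rceil,\qquad h=\sqrt N\log N,
\]
so that $b=o(h)$ and $h=o(N)$. A quantity is \emph{negligible} if it is
$O(N^{-m})$ for every $m$, and $\simeq$ denotes equality up to a
negligible term. Define
\[
e^{(F+zM)t}=\sum_{j\geq0}z^jG_j(t),\qquad T_j(t)=\sum_{l>j}G_l(t).
\]
Then $G_j$ is the impulse response across $j$ consecutive links of a
directed path. By \eqref{circle}, $\|G_j(t)\|\leq K(1+t)^\nu$. The
following estimate uses a contour shift familiar from the theory of
difference schemes \cite{thomee}.

\begin{lemma}\label{front}
Fix $L>0$. Uniformly over $0\leq t\leq LN$ and $N/2\leq j\leq N$ such
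that $|j-rt|\geq b$ for every speed $r$, we have
$T_j(t)\simeq\sum_{r:\,rt>j}e^{St}Q_r$.
\end{lemma}

\begin{proof}
For every $a>0$,
\[
T_j(t)=\frac1{2\pi\ii}\oint_{|z|=e^a}
\frac{e^{(F+zM)t}}{z^{j+1}(z-1)}\,dz .
\]
If $t\leq\epsilon N$ with $\epsilon$ small and fixed, then $a=1$ shows
that $T_j(t)$ is negligible, and the sum in the lemma is empty.

Otherwise take $a=\kappa b/N$ with a small constant $\kappa$. Write
$z=e^{x+\ii y}$ and fix a small $y_0>0$. The part of the circle with
$|y|\geq y_0$ contributes $O(e^{-cN})$. On the remaining arc, so does
the part of the exponential that belongs to $I-\sum_rQ_r(z)$. By
\eqref{gauss},
\[
\|z^{-j}e^{(F+zM)t}Q_r(z)\|\leq
KN^\nu\exp\bigl(x(rt-j)+Kx^2t-cy^2t\bigr).
\]
If $rt<j$, we keep the arc at $x=a$. If $rt>j$, we move it to $x=-a$.
This produces the residue $e^{St}Q_r$ at $z=1$, and the connecting
segments at $y=\pm y_0$ contribute $O(e^{-cN})$. On the final arc we
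have $|z-1|\geq a/2$, and for small $\kappa$ the exponent is at most
$-ab+KLNa^2\leq-c(\log N)^{3/2}$. So this arc contributes a negligible
amount.
\end{proof}

\begin{lemma}\label{amplifier}
Let $(S,M)$ be irreducible, let $e^{St}$ be bounded on $t\geq0$, and let
$S$ have at least two distinct eigenvalues on the imaginary axis. Then
for all large $N$ there are words $u,v$ with downtime at most $Kh$ such
that $\rho(\bX_u-\bX_v)\geq4$.
\end{lemma}

\begin{proof}
\emph{Step 1: an unstable recursion.}
Let $\omega_-<\omega_+$ be the smallest and the largest real number
$\omega$ for which $\ii\omega$ is an eigenvalue of $S$. Choose a speed
$r_*$ with $Q_{r_*}\Pi_{\omega_+}\neq0$. Let $\mathcal R$ be the set of
speeds that are rational multiples of $r_*$, and put
\[
Q=\sum_{r\in\mathcal R}Q_r,\qquad S_-=S-\ii\omega_-I.
\]
We claim that there is a word $w$ such that
\begin{equation}\label{skew}
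\re\tr(QS_-\Phi)\neq0,\qquad\text{where }\Phi=e^{-S|w|}\Pi X_w\Pi .
\end{equation}
Let $w$ consist of a word $w_1$, a down interval of length $t$, and a
word $w_2$. As $t\to\infty$,
\[
\tr(QS_-\Phi)=\sum_{\omega,\omega'}\ii(\omega-\omega_-)
e^{-\ii\omega(|w_1|+|w_2|)}
\tr(Q\Pi_\omega X_{w_2}\Pi_{\omega'}X_{w_1})\,
e^{\ii(\omega'-\omega)t}+o(1).
\]
The frequency $\omega_--\omega_+$ comes only from
$(\omega,\omega')=(\omega_+,\omega_-)$. By Lemma \ref{burnside} we can
choose $w_1,w_2$ so that its coefficient is nonzero. The opposite
frequency has coefficient zero, because of the factor $\omega-\omega_-$.
The real part of the sum is therefore a nonzero trigonometric
polynomial, and \eqref{skew} holds for some large $t$.

On $\im Q$ consider $R(\alpha)=Q(I-\Phi+e^{S_-\alpha}\Phi)Q$. We have
$R(0)=I$, and by \eqref{skew} the derivative of $\log|\det R(\alpha)|$
at $0$ is nonzero. Fix a real $\alpha$ with $\rho(R(\alpha))>1$. Put
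$\Phi(t)=e^{-St}\Phi e^{St}$ and $\Phi_l=\Phi(l\alpha)$, and define
\begin{equation}\label{recursion}
\Gamma^0_0=Q,\qquad
\Gamma^{j+1}_l=Q\bigl[(I-\Phi_l)\Gamma^j_l
+\Phi_{l-1}\Gamma^j_{l-1}\bigr],
\end{equation}
where $\Gamma_l^j=0$ unless $0\leq l\leq j$. By induction,
$\sum_le^{S_-l\alpha}\Gamma^j_l=R(\alpha)^jQ$. The right-hand side grows
exponentially, while the sum has only $j+1$ terms. So for any $\Lambda$
there are $k$ and $l_*$ with $\|\Gamma^k_{l_*}\|>\Lambda$. The constant
$\Lambda$ is chosen in Step 4, and $k$ does not depend on $N$.

\medskip\noindent\emph{Step 2: pulses.}
We work on a time interval of length $O(N)$ with a bounded number of
switches. By \eqref{circle}, the bound on $G_j$ and the boundedness of
$e^{St}$, all transition matrices of \eqref{ring} are then bounded by a
power of $N$. Negligible errors in the equations thus have negligible
effects on the solution.

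A \emph{pulse} at time $t_0$ with \emph{mass} $m\in\im\Pi$ is a function
$f$ that is bounded by a power of $N$, is negligible outside an
$O(b)$-neighborhood of $t_0$, and satisfies
$\int e^{-St}\Pi f(t)\,dt\simeq m$. We follow the inflow $p=Md_N$ and
the outflow $q=\sigma Md_1$ of node $1$. They obey three rules.
\begin{itemize}
\item[(P1)] A pulse in $q$ at $t_0$ with mass $m$ produces pulses in $p$
  at the times $t_0+N/r$, with masses $Q_rm$. Outside
  $O(b)$-neighborhoods of these times, its effect on the nodes
  $N-b<j\leq N$ is negligible. Bounded initial values at the nodes
  $2,\ldots,b$ act like a pulse in $q$ at time $0$.
\item[(P2)] Let a pulse in $p$ with mass $m$ arrive at distance at least
  $ch$ from every switch. If the link is up, it produces a pulse in $q$
  with the same time and mass. If the link is down, then after a time
  $O(b)$ its contribution to $d_1(t)$ is $\simeq e^{St}m$. We say that
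  the mass $m$ is \emph{stored}.
\item[(P3)] Let the mass $m$ be stored at time $t_0$, with no pulse
  arriving near $t_0$. Applying $w$ at $t_0$ and then keeping the link
  down emits a pulse in $q$ with mass $(I-\Phi(t_0))m$ and leaves
  $\Phi(t_0)m$ stored. Keeping the link up instead emits a pulse with
  mass $m$ and leaves $d_1$ negligible.
\end{itemize}
For (P1), note that $q$ enters $d_j$ by convolution with $G_{j-2}$. If
$j=N-O(b)$, Lemma \ref{front} shows that $G_j=T_{j-1}-T_j$ is negligible
except within $O(b)$ of the times $N/r$. Moreover $\dot T_j=ST_j+MG_j$,
so
\[
e^{-St}\Pi MG_j(t)=\frac{d}{dt}\bigl(e^{-St}\Pi T_j(t)\bigr).
\]
By Lemma \ref{front}, the integral of this function across $N/r$ is
$\simeq Q_r$. Masses multiply under convolution, which proves (P1). The
rules (P2) and (P3) follow from the exponential decay of $e^{Ft}$ and
$e^{St}(I-\Pi)$, the definition of $\Phi$, and the balance
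\[
\frac{d}{dt}\bigl(e^{-St}\Pi d_1\bigr)=e^{-St}\Pi(p-q).
\]

\medskip\noindent\emph{Step 3: a word that carries out the recursion.}
Choose $\theta>0$ such that $\theta r$ is an integer for all
$r\in\mathcal R$. For the other speeds $\theta r$ is irrational. We
construct a word $g$ in which the link is up except during rounds
$j=0,\ldots,k+1$. Each action in round $j$ takes place at a time
$j\theta N+ah+O(1)$, where the \emph{offset} $a$ does not depend on $N$.
The offsets of all actions after time $0$ are chosen positive and
pairwise distinct.

Let the initial state have norm at most one and be supported on the
nodes $1,\ldots,b$. Put $m=\Pi d_1(0)$. In round $0$ the link is down on
$[0,h]$. It then goes up and emits a pulse with mass $m$ at offset $1$.
Of any pulse emitted in a round, the part with speed $r\in\mathcal R$
makes $\theta r$ trips around the ring. It arrives in the next round
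with unchanged offset. So, by (P1) and (P2), the pulse returns with its
mass multiplied by $Q$. We call these returning pulses the \emph{main}
pulses.

Suppose the main pulses of round $j+1$ form consecutive groups
$l=0,\ldots,j$ with total masses $m_l^j$. For $j=0$ this holds with
$m_0^0=Qm$. If $j<k$, we take three actions for each group.
\begin{enumerate}
\item Just before the group arrives, the link goes down.
\item After the group has arrived, $w$ is applied at a time $t_l$, and
  the link is then kept down.
\item At a later offset, before the actions for the next group, the link
  goes up.
\end{enumerate}
By (P2) and (P3), group $l$ emits an early pulse with mass
$(I-\Phi(t_l))m_l^j$ and a late pulse with mass $\Phi(t_l)m_l^j$. In the
next round, let group $l$ consist of the late pulse of group $l-1$ and
the early pulse of group $l$. The masses then follow \eqref{recursion},
with $\Phi(t_l)$ in place of $\Phi_l$. By almost periodicity, a shift of
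$t_l$ that is bounded independently of $N$ brings $\Phi(t_l)$ within any
prescribed distance of $\Phi_l$. In round $k+1$ the link goes down just
before group $l_*$, and $g$ ends just after this group has been stored.

We check that no other pulse interferes. There are boundedly many
pulses. Each arrives at a time $N\sum_rn_r/r+ah+O(b)$, where the $n_r$
are nonnegative integers and $a$ is zero or an offset from an earlier
round. Only finitely many sums $\sum_rn_r/r$ occur, and the offsets are
distinct. So every arrival is at distance at least $ch$ from all
switches and from the end of $g$, and the rules apply to it.

A pulse of mass zero stores nothing and produces only pulses of mass
zero. Since $Q_rQ_{r'}=0$ for $r\neq r'$, a nonzero mass keeps its speed
as long as it finds the link up. A mass with speed outside $\mathcal R$
therefore always arrives at distance at least $cN$ from the rounds, and
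is never stored. The masses with speed in $\mathcal R$ that come from
the nodes $2,\ldots,b$ reach the rounds with offset $0$, where the link
is up. They are never stored either.

Consequently, at the end of $g$,
\begin{equation}\label{return}
d_1\simeq\Gamma d_1(0),\qquad d_j\simeq0\quad(N-b<j\leq N).
\end{equation}
Here $\Gamma$ is $e^{S|g|}\Pi$ times a matrix as close to
$\Gamma^k_{l_*}$ as we wish. So $\Gamma$ is bounded in $N$, and
$\|\Gamma\|\geq c_0\Lambda$ with $c_0>0$ depending only on $S$. The
downtime of $g$ is $O(h)$.

\medskip\noindent\emph{Step 4: closing the loop.}
By Lemma \ref{burnside}, the matrix algebra has a basis of matrices
$Z=X_{w'}-X_{w''}$ with $|w'|=|w''|$. Fix this basis in advance. One of
its members satisfies $|\tr(\Gamma Z)|\geq c_1\|\Gamma\|$, where $c_1>0$
depends only on the basis. With $\Lambda=5\nu/(c_0c_1)$ we get
$\rho(\Gamma Z)\geq5$.

Put $E=\bX_{w'}-\bX_{w''}$ and $Y=E\bX_g$. Then $Y=\bX_u-\bX_v$ for two
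words with downtime $O(h)$. Over a bounded time, the influence of a node
on the node $j$ steps downstream is $O(K^j/j!)$. Variation of constants
writes $E$ as an integral of products with the middle factor
$\Delta=(\be_1-\be_2)\be_1^T\otimes M$. Hence, up to negligible terms,
$Ed$ depends only on $d_1$ and the $d_j$ with $j>N-b$, and is supported
on the nodes $1,\ldots,b$. With $J=\be_1\otimes I$ we also have
$J^TEJ\simeq Z$. Now \eqref{return} gives
$E\bX_gE\simeq EJ\Gamma J^TE$. Therefore
\[
Y^2=V_1V_2+\mathcal E,\qquad V_1=EJ,\qquad V_2=\Gamma J^TE\bX_g,\qquad
V_2V_1\simeq(\Gamma Z)^2,
\]
where $\mathcal E$ is negligible. The eigenvalues of $Y^2$ in $|z|>1$
are the zeros of
\[
\det\bigl(I-V_2(zI-\mathcal E)^{-1}V_1\bigr)\simeq
\det\bigl(I-z^{-1}(\Gamma Z)^2\bigr).
\]
These determinants have fixed size $\nu$, and $\Gamma Z$ is bounded.
Hurwitz's theorem, applied along convergent subsequences of $\Gamma Z$,
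gives $\rho(Y^2)\geq25-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{limits}}\label{assemble}

We return to the pair \eqref{SM}. Let $\cW$ be the largest subspace of
$\ker\begin{pmatrix}C&0\end{pmatrix}$ that is invariant under $S$ and
$M$. We pass to the quotient by $\cW$, which changes neither the outputs
nor \eqref{SF}. Condition \eqref{SF} implies that $(C,A)$ is detectable.
So $v\mapsto(v,0)$ embeds $\cV$ in the quotient. There $S$ acts on $\cV$
as $A$, and $Mv$ depends only on $Cv$. Put the quotient pair in block
triangular form with irreducible complex diagonal blocks. Each block
satisfies \eqref{SF}.

\medskip\noindent
\emph{If $e^{St}$ is bounded on every block, the agent is layered.}
Take a maximal chain of real invariant subspaces $\cW_k$ of the quotient
pair. The complexification of $\cW_k/\cW_{k-1}$ is irreducible or is the
direct sum of two conjugate irreducible parts. By the Jordan--H\"older
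theorem these parts are among our blocks, so $e^{St}$ is bounded on
$\cW_k/\cW_{k-1}$. Let $\cV_k=\cV\cap\cW_k$. Since $\cV_k/\cV_{k-1}$
embeds in $\cW_k/\cW_{k-1}$, the map $A_k$ is diagonalizable.

Suppose $v$ represents an unobservable eigenvector of $(C_k,A_k)$, after
complexification. Then $Cv=Cv'$ for some $v'$ in $\cV_{k-1}$, so
$Mv=Mv'$ lies in $\cW_{k-1}$. Thus $S-M$ has an imaginary eigenvalue on
$\cW_k/\cW_{k-1}$, contradicting \eqref{SF}. Deleting repetitions from
the chain $\cV_k$ gives Definition \ref{layered}.

\medskip\noindent
\emph{If, in addition, no block has two distinct imaginary eigenvalues,
then neither (a) nor (b) applies.}
On each block, the eigenvalues of $\Pi M\Pi$ on $\im\Pi$ are now speeds,
and these are nonzero. The projection $\Pi$ onto the imaginary-axis
modes is a polynomial in $S$. So $\Pi M\Pi+I-\Pi$ is block triangular
and invertible on the whole quotient. It annihilates $\cV\cap\ker C$,
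and hence $C$ is injective on $\cV$.

On a block with imaginary eigenvalue $\ii\omega$ of multiplicity $m$,
Lemma \ref{branches} shows that $\det(\ii\omega I-S+\lambda M)$ has a
zero of order exactly $m$ at $\lambda=0$. Adding degrees over the
blocks, we see that $\det(sI-S+\lambda M)$ has degree at least $\dim\cV$
in $\lambda$, also for the original pair. For a non-collaborative
protocol with transfer matrix $P(s)$, this determinant equals
\[
\det(sI-S)\,\det\bigl(I-\lambda C(sI-A)^{-1}BP(s)\bigr).
\]
So the normal rank of the agent is at least $\dim\cV$.

\medskip\noindent\emph{An unstable word.}
In case (c), $e^{St}$ is thus unbounded on some block. Lemmas
\ref{jordan} and \ref{dilution} give a word $w$ with $\rho(\bX_w)>1$
whose fraction of downtime is at most $KN^{-2}$. In cases (a) and (b),
either the same holds or Lemma \ref{amplifier} applies to some block.
Lemma \ref{dilution} then gives the fraction $KhN^{-2}=KN^{-3/2}\log N$.
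By triangularity, $\rho(\bX_w)>1$ also holds for the whole quotient
pair.

\medskip\noindent\emph{The outputs diverge.}
Let $\mathbf C=I\otimes\begin{pmatrix}C&0\end{pmatrix}$, and let $\cU$
be the largest subspace of $\ker\mathbf C$ invariant under $\bA_0$ and
$\bA_1$. If $d\in\cU$, then $\Delta d\in\cU$. For large $N$,
\eqref{corner} shows that the $(S,M)$-invariant subspace generated by
$Md_1$ has zero output. In the quotient this means $Md_1=0$. So
$\bA_0=\bA_1$ on $\cU$, and no word has an eigenvalue of modulus greater
than one there.

We now use generic observability of switched systems, cf.\ \cite{sun}.
Every vector outside $\cU$ stays outside $\cU$, and some switching
sequence moves it out of $\ker\mathbf C$. Concatenate at most
$\dim\ker\mathbf C$ such sequences, each of which lowers the dimension
of the set of unobserved initial states. We obtain a sequence for which
$\mathbf Cd$ vanishes at all interval endpoints only if $d(0)\in\cU$.

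The word $w$ contains both up and down intervals. If we allow intervals
of length zero, the above sequence thus has the same up and down marks
as some repetition of $w$. Its rank property is analytic in the interval
lengths, so it holds for a dense set of lengths. Lengthening the
intervals of the repeated word slightly, we obtain a word with this
property. It still has an eigenvalue $\mu$ with $|\mu|>1$, and its
fraction of downtime has at most doubled.

Repeat this word periodically, and let $d(0)$ be an eigenvector for
$\mu$. Since $d(0)\notin\cU$, the vector $\mathbf Cd(t)$ is nonzero at
some time and is multiplied by $\mu$ in each period. The sum $\sum_jd_j$
evolves according to $S$, which has no eigenvalue in the open right half
plane. So this sum is zero, and $d$ is the vector of differences of a
network state. Its real or imaginary part, lifted from the quotient, is
the required initial condition. \qed

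\section{Scale-free protocol design for a recurring link fault}

This section proves Theorem \ref{design}. For (a) and (b) we use the
collaborative protocol
\begin{equation}\label{ours}
\dot x_{i,c}=(A+BF_c)x_{i,c}+H(\zeta_i-\hat\zeta_i),\qquad
u_i=F_cx_{i,c},\qquad H_c=C,
\end{equation}
where $A+BF_c$ is Hurwitz and $\im H\subseteq\cV$. This structure comes
from \cite{scardovi,book}, and part (a) is a direct adaptation of their
designs. The errors $e_i=x_i-x_{i,c}$ satisfy
\[
\dot e_i=Ae_i-HC\sum_ja_{ij}(e_i-e_j),\qquad
\dot x_i=(A+BF_c)x_i-BF_ce_i .
\]
It is therefore enough to prove \eqref{SF} and synchronization for the
pair $(A,HC)$. On $\R^n/\cV$ this pair consists of a Hurwitz matrix and
the zero matrix.

\subsection{Outputs injective on the imaginary-axis modes}

\begin{proof}[Proof of Theorem \ref{design}(a)]
Choose $H$ with $HCv=v$ for $v\in\cV$. On $\cV$ the pair is
$(A|_{\cV},I)$, which satisfies \eqref{SF}. The corresponding network
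has transition matrix $\Psi(t,s)\otimes e^{A|_{\cV}(t-s)}$, where $\Psi$
belongs to the ring of single integrators. The matrix $\Psi(t+1,t)$ is
row stochastic. Since the path $1\to\cdots\to N$ is always present, its
first column has entries at least $e^{-1}/(N-1)!$. So $\Psi$ contracts
differences exponentially, uniformly in $\sigma$. The factor
$e^{A|_{\cV}t}$ grows at most polynomially, and the input from
$\R^n/\cV$ decays exponentially. Hence $e_i-e_j\to0$.
\end{proof}

\subsection{Layered agents}

\begin{lemma}\label{passive}
Let $S=-S^T$ and $M=C_0^TC_0$ be real, with $(C_0,S)$ observable. Then
\eqref{SF} holds. Let $U(s,t)$ and $D(s,t)$ be the total up and down
times of a fault pattern in $[s,t]$. Every solution of \eqref{ring} with
$\sum_jd_j=0$ satisfies, for $t\geq t_0$,
\begin{equation}\label{decay}
\|d(t)\|\leq K\sqrt N\,
\exp\Bigl(-\frac{c\,U(t_0,t)}{N^2}+\frac{K\,D(t_0,t)}{\sqrt N}\Bigr)
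\|d(t_0)\| .
\end{equation}
\end{lemma}

\begin{proof}
Along $\dot e=(S-\lambda M)e$ we have
$\frac{d}{dt}\|e\|^2=-2\re\lambda\,\|C_0e\|^2$. Output injection
preserves observability. This gives \eqref{SF}, as in \cite{tuna}. By
compactness, $\int_0^1\|C_0e\|^2dt\geq c\|e(0)\|^2$ for
$|\lambda|\leq2$. Hence
\begin{equation}\label{uniform}
\|e^{(F+zM)t}\|\leq Ke^{-c|1-z|^2t},\qquad|z|=1 .
\end{equation}
Also $\|e^{St}\|=1$, $\|e^{Ft}\|\leq1$ and $\|e^{F\tau}\|<1$. So the
transition matrix of $\dot e=(S-\sigma M)e$ on $[s,t]$ has norm at most
$Ke^{-aU(s,t)}$ for some $a>0$.

The $(1,2)$ block of $e^{\bA_1t}$ equals $N^{-1}e^{St}+k(t)$, where
\[
k(t)=\frac1N\sum_{z^N=1,\ z\neq1}z\,e^{(F+zM)t}.
\]
We claim that, with $\gamma=cN^{-2}$ and $c$ small,
\begin{equation}\label{kernel}
\|k(t)\|\leq KN^{-1/2}e^{-\gamma t}.
\end{equation}
For $t\leq\epsilon N$ with $\epsilon$ small, the whole block has norm at
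most $\sum_{j\geq N-1}(\|M\|t)^j/j!=O(1/N)$, so $k(t)=O(1/N)$. For
$t\geq\epsilon N$, \eqref{uniform} gives
\[
\|k(t)\|\leq\frac KN\sum_{l\geq1}e^{-2\gamma l^2t}
\leq Kt^{-1/2}e^{-\gamma t}.
\]
This proves \eqref{kernel}. We may assume $\gamma\leq a/2$.

Next we separate the effect of the outages. Write
$d=\bar d+\be_1\otimes\delta$, where
\[
\dot\delta=(S-\sigma M)\delta+(1-\sigma)M\bar d_1,\qquad\delta(t_0)=0 .
\]
Then $\dot{\bar d}=\bA_1\bar d+\be_2\otimes g$ with
\[
g=\sigma M\delta-(1-\sigma)M\bar d_1=S\delta-\dot\delta .
\]
Put $\psi(t)=e^{\gamma U(t_0,t)}$ and
$V(t)=\int_{t_0}^t\psi\,(1-\sigma)\|\bar d_1\|\,ds$. Variation of
constants gives
\[
\psi(t)\|\delta(t)\|\leq K\int_{t_0}^te^{-aU(s,t)/2}\,\dot V(s)\,ds
\leq KV(t).
\]
Since $\int_s^\infty\sigma(t)e^{-aU(s,t)/2}dt\leq2/a$, the first
inequality also gives $\int_{t_0}^t\psi\|g\|\,ds\leq KV(t)$.

The convolution of $N^{-1}e^{St}$ with $g$ is $-\delta/N$. The free
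response from $d(t_0)$ decays at rate $\gamma$ by \eqref{uniform},
because $d(t_0)$ has sum zero. Using \eqref{kernel} and
$e^{-\gamma(t-s)}\leq\psi(s)/\psi(t)$, we find
\[
\psi(t)\|\bar d_1(t)\|\leq K\|d(t_0)\|+KN^{-1/2}V(t).
\]
Multiplying by $1-\sigma$ and applying Gronwall's inequality yields
\[
V(t)\leq\sqrt N\,\|d(t_0)\|\exp\bigl(KD(t_0,t)/\sqrt N\bigr).
\]
Finally, $\sum_j\bar d_j=-\delta$, and \eqref{uniform} controls the
other Fourier components of $\bar d$. Thus
$\psi(t)\|d(t)\|\leq K(\|d(t_0)\|+V(t))$, which proves \eqref{decay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{design}(b)]
Choose an inner product on each $\cV_k/\cV_{k-1}$ that makes $A_k$
skew-symmetric, and any inner product on $C\cV_k/C\cV_{k-1}$. On a
complement of $C\cV_{k-1}$ in $C\cV_k$, define $H$ as a lift of $C_k^T$
with values in $\cV_k$. Put $H=0$ on a complement of $C\cV$. Then
$(A,HC)$ is block triangular. Its diagonal blocks are the pairs
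$(A_k,C_k^TC_k)$ and the uncoupled Hurwitz block. So \eqref{SF} holds,
and after adjusting constants every block satisfies \eqref{decay}.

Let $\phi(t)$ be the exponent in \eqref{decay} for $t_0=0$. The exponent
for $[s,t]$ is $\phi(t)-\phi(s)$. For fixed $N$, variation of constants
in the cascade bounds the differences $e_i-e_j$ by a polynomial in $t$
times $e^{\phi(t)}$. If the unavailability is less than $cN^{-3/2}$ with
$c$ small enough, then $\limsup_{t\to\infty}\phi(t)/t<0$.
\end{proof}

\subsection{Arbitrary scale-free protocols}

\begin{proof}[Proof of Theorem \ref{design}(c)]
On the subspace $\sum_jd_j=0$, estimate \eqref{circle} gives
$\|e^{\bA_1t}\|\leq KN^{2\nu}e^{-ct/N^2}$. Also
$\|e^{\bA_0t}\|\leq e^{Kt}$. If $D$ is the downtime in $[0,t]$, this
interval contains at most $1+D/\tau$ up intervals. Hence
\[
\|d(t)\|\leq(KN^{2\nu})^{1+D/\tau}\,e^{KD-c(t-D)/N^2}\|d(0)\| .
\]
This tends to zero if the unavailability is less than $c/(N^2\log N)$
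with $c$ small enough.
\end{proof}

\section{Examples}

\subsection{Harmonic oscillators}

Let
\[
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=B^T .
\]
The velocity coupling $u_i=-\zeta_i$ of Ren \cite{ren} gives $S=A$ and
$M=C^TC$. By Lemma \ref{passive} and Theorem \ref{limits}(a),
\[
cN^{-3/2}\leq\eta_N\leq KN^{-3/2}\log N .
\]
No scale-free protocol \eqref{protocol}, of any order and with or
without collaboration, improves the exponent of this static law.

Now let $C=I$. The transfer matrix has rank one and $\dim\cV=2$. By
Theorem \ref{limits}(b), the upper bound still holds for all
non-collaborative scale-free protocols. On the other hand, protocol
\eqref{ours} with $H=I$ tolerates every fault pattern. The two protocol
classes behave alike after a permanent fault \cite[Remark 2]{ssl}, but
one recurring fault separates them.

\subsection{Double integrators}

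Let
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix},\qquad
C=\begin{pmatrix}1&0\end{pmatrix}.
\]
The only chain with diagonalizable layers is
$0\subset\ker A\subset\R^2$, and for this chain $C_2=0$. So the agent is
not layered. Scale-free collaborative protocols exist, and each of them
satisfies
\[
\frac{c}{N^2\log N}\leq\eta_N\leq\frac{K}{N^2}.
\]
If relative velocities are measured as well, Theorem \ref{design}(a)
gives a protocol with $\eta_N=1$.

\section{Conclusion}

The fault tolerance that scale-free linear protocols have for permanent
faults does not extend, in general, even to one intermittent link that
never destroys the spanning tree. For continuous-time agents on a
directed ring, we have determined the best tolerable unavailability up
to a logarithmic factor, for every agent that admits a scale-free
protocol.

The destabilizing patterns are worst-case patterns that depend on the
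protocol and on $N$. We have not removed the logarithmic gaps, and our
results do not cover discrete-time agents or nonlinear or time-varying
protocols.

\end{document}
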